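# The Exact Cost of Erasing TRACE: Sharp Thresholds against Adaptive Resellers of LLM-Agent Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reseller who wants to remove a watermark from an agent's log can read the log before deciding what to edit. The joint-erasure theorem for TRACE (Gao et al., 2026) excludes this. It shows that silencing the selection channel, in expectation, costs a fraction $h/(2+h)$ of the decision groups when every decision has entropy at least $h$ and the groups are targeted obliviously. The adaptive rate was left open. We determine it, with the embedder and detector unchanged. For $m$ decisions with fresh keyed randomness, every keyless reseller must corrupt $m$ minus the sum of the $m$ largest candidate probabilities in the trajectory. This holds up to $O(\sqrt m)$ with exponentially small failure probability, and an explicit attack matches it. With $N$ candidates and *average* entropy $h$, the worst-case rate is the value $\delta$ at which Fano's inequality is tight. For collision-free edits and entropy $h$ at every decision, we find the whole trade-off between the two channels: erasing both takes a fraction $(1+2\delta)/(2+2\delta)$ of a record edit per decision. We also find the exact collision-free oblivious rate, which is at least $h/(\ln 2+h)$, and the exact cost for a reseller who holds the key.

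## 1 Introduction

When an agent is sold through an intermediary, the evidence of who built it is a log that the intermediary controls. The value of a watermark in that log depends on how many edits it takes to remove.

TRACE, introduced by Gao et al. [1], places two marks in the log. A *selection channel* picks each action by a keyed exponential race and is detected by a statistic $z_1$. A *tally channel* sets the number of records after each decision and is detected by a statistic $z_2$. The main guarantee is a joint-erasure theorem [1, Theorem 5.4] for $m$ decisions of entropy at least $h$ each. Part (a) says that lowering $z_2$ requires inserting or deleting a record. Part (b) concerns an attack that corrupts at most $a$ groups, chosen independently of the realized races. It says that $\mathbb E z_1\le\theta$ forces

$$a\ \ge\ \frac{h}{2+h}\,m-\theta\sqrt m. \tag{1}$$

A reseller has no reason to choose its targets blindly. An unlikely action that wins its race carries a large score, and anyone who can estimate the agent's probabilities can find such actions. Gao et al. note that (1) can fail against this attack, and they pose the adaptive rate as an open problem [1, Appendix D].

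**Our approach.** The proof of (1) gives a corrupted group the score zero. A keyless reseller cannot push a score that low. The best it can do is report a candidate that lost a race, and the deficit of a loser is tied to the surplus of a winner. Relative to the null mean, a winner of probability $p$ gains $(1-p)G(p)$ and a loser gives up $pG(p)$, for the same function $G$.

We compare the edited log with the set of all candidates whose probability exceeds a cutoff. Each member of that set is fixed before its race is run, so the set carries no signal. The function $G$ then factors out of the comparison, and what remains depends only on the probabilities.

**Contributions.**

- We determine the adaptive erasure cost for every sequence of decision distributions, and its worst case given the average entropy. The lower bound needs neither obliviousness nor an entropy floor, and it holds with high probability (Sections 5.1 and 5.2).
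- We characterize the combinations of rewritten identities and skeleton edits that erase both channels (Section 5.3).
- We determine the oblivious rate, using a sharp form of the entropy bound on the score (Section 5.4).
- We determine the cost when the reseller sees the scores themselves, and give a sign test with the best possible instance-wise ratio in that setting (Section 5.5).

For fair binary decisions, (1) certifies about $0.26m$ against oblivious attacks, while the true cost against adaptive attacks is $0.5m$. For uniform decisions among ten candidates the two figures are $0.54m$ and $0.9m$. Table 1 gives the general comparison.

**Table 1.** Worst-case cost per decision. The rate $\delta$ is defined in (4), and $\Lambda$ in Section 5.4.

| Attack | Gao et al. [1] | This paper |
|---|---|---|
| Adaptive, keyless | open | exactly $\delta$ |
| Adaptive, both channels, collision-free | some skeleton edit is needed | exactly $\frac{1+2\delta}{2+2\delta}$ record edits |
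| Oblivious, collision-free, $N$ unrestricted | at least $\frac h{2+h}$ | exactly $\frac{2\Lambda(h)}{1+2\Lambda(h)}\ge\frac h{\ln2+h}$ |
| Oblivious, collisions allowed | at least $\frac h{2+h}$ | at least $\frac h{0.9+h}$ |
| Key-holding | not treated | between $\delta/4$ and $\delta$; exact for each instance |

## 2 Related Work

**Watermarking LLM text.** The race sampler and its exponential score are due to Aaronson and Kirchner [2]; see also Kuditipudi et al. [3]. The law of the winning value, and the bound $1+(\pi^2/6-1)\mathcal H(P)$ on the mean score, appear in [2, 4]. We raise that constant to the optimal $1/(2\ln2)$. The memoryless decomposition of a race is classical, and has recently been used for watermark generation [5, Lemma 1]. Li et al. [6] and Lattimore [7] optimize detection of unedited text, and Li et al. [8] treat human edits through a mixture model.

**Removal attacks and their cost.** Cheng et al. [9] show experimentally that rewriting tokens of high self-information removes watermarks. This is the kind of attack that (1) omits. Certificates against arbitrary edits, such as that of Zhao et al. [10], bound the effect of each edit on a bounded score. Section 5.5 uses that principle together with clipping, an idea that goes back to Huber [11]. Francati et al. [12] identify the limiting corruption rate $1-1/q$ for watermarking codes over $q$ symbols, which agrees with our rate at maximal entropy.

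**Watermarking agent behavior.** AgentMark [13] and the schemes of [14, 15] also mark an agent's decisions, and evaluate robustness experimentally. We know of no earlier bound on adaptive erasure in this line. The closest work is [1], from which we take the scheme, the threat model and the question.

## 3 Problem Formulation and Threat Model

### 3.1 Agent Trajectories

A log is a sequence of groups. Each group is one decision record followed by observation records, and the sequence of record types is the *skeleton*. Only *effective* groups, those offering at least two candidates, are scored. We number them $1,\dots,m$.

Effective group $i$ has a finite candidate set $B_i$, a distribution $P_i$ on $B_i$ with entropy $\mathcal H(P_i)$ in nats, and a selected action $b_i$. Its *context* $c_i$ is the sequence of action identities in the preceding group of the log, or a fixed symbol at the start. A *point* is a pair (context, identity). The *race* of group $i$ is $R_i=\{c_i\}\times B_i$, and its *evaluation point* is $(c_i,b_i)$. The selection key assigns a value $r_x\in(0,1)$ to every point $x$.

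**Assumption 3.1 (Ideal key, fresh races).** The values $r_x$ are i.i.d. uniform. All other randomness, including the tally key and the reseller's coins, is a variable $\omega$ independent of them. Write $\mathcal F_i=\sigma(\omega,b_1,\dots,b_i)$. Then $(c_i,B_i,P_i)$ is $\mathcal F_{i-1}$-measurable, the log is $\mathcal F_m$-measurable, and the races are pairwise disjoint.

Thus $P_i$ may depend on the entire history. Disjointness makes explicit the idealization behind (1), whose proof scores all $m$ groups and applies the single-race law to each.

Several matching attacks use a *separated* trajectory. There the $P_i$ are fixed distributions on a common candidate set, and each effective group is preceded by a forced step with a name of its own. Each evaluation point can then be edited without affecting any other.

### 3.2 Threat Model

The reseller edits the log, and the verifier extracts from the result a finite set $S$ of distinct evaluation points. Let $n=|S|$, and let $S_0$ be the set of the $m$ original evaluation points. The *cost* of the attack is

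$$a:=\max\{|S_0\setminus S|,\ |S\setminus S_0|\}.$$

Corrupting the evaluation points of $k$ groups costs at most $k$. So our lower bounds apply to the quantity in (1), and they also cover insertion and deletion of whole groups.

### 3.3 Attack Classes

**Definition 3.2 (Keyless and key-holding attacks).** An attack is *keyless* if the edited log is $\mathcal F_m$-measurable. It may use all the distributions, all the selections and unlimited computation. A *key-holding* attack may also use every $r_x$.

**Definition 3.3 (Collision-free attack).** An attack is *collision-free* if it inserts and deletes no decision records, and the $m$ resulting points are distinct, each lying in its own group's race or in no race.

Gao et al. exclude collisions in the same way when they analyze deletion. We do so only in Sections 5.3 and 5.4.

**Definition 3.4 (Oblivious attack).** A keyless attack is *oblivious with budget $\bar a\le m$* if it leaves $m$ distinct points, one per group, and changes points only within a set of at most $\bar a$ groups determined by $\omega$.

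## 4 The TRACE Scheme

We recall the parts of [1] that the analysis uses.

### 4.1 The Selection Channel

With $E_x=-\ln r_x$, the embedder selects $b_i=\arg\min_b E_{(c_i,b)}/P_i(b)$. The detector computes

$$\varphi_x=-\ln(1-r_x),\qquad X_1=\sum_{x\in S}\varphi_x,\qquad z_1=\frac{X_1-n}{\sqrt n}.$$

Normalized statistics are set to zero when $n=0$. If $S$ is independent of the key, its scores are i.i.d. $\mathrm{Exp}(1)$. We call this the *null law*.

### 4.2 The Tally Channel

A second key assigns each position a target of one or two observation records. The embedder meets a target of two by appending a redundant record, whose identity enters the next context. As in [1, Theorem 5.4], every target is met. If $X_2$ of the $m$ groups match their targets after the attack, then $z_2=(2X_2-m)/\sqrt m$.

## 5 Theoretical Analysis

Fix a threshold $\theta\ge0$ and a failure probability $\beta\in(0,1)$, and put

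$$L=\ln(2/\beta),\qquad \xi=\bigl(3\theta+10\sqrt L\bigr)\sqrt m.$$

The slack $\xi$ depends on neither the distributions nor the number of candidates. All proofs are in Appendix C.

### 5.1 The Cost of Adaptive Erasure

List the numbers $P_i(b)$ over all pairs $(i,b)$, and define

$$\Delta:=m-(\text{sum of the $m$ largest numbers in the list}). \tag{2}$$

For $t\in(0,1]$ define also

$$\Delta_t:=(1-t)m-\sum_{i,b}\bigl(P_i(b)-t\bigr)_+. \tag{3}$$

Any $m$ entries sum to at most $tm+\sum_{i,b}(P_i(b)-t)_+$. The top $m$ entries attain this when $t$ is the $m$-th largest. Hence $\Delta=\max_t\Delta_t$.

**Theorem 5.1 (Cost of adaptive erasure).**

(a) For every keyless attack and every fixed $t\in(0,1]$,

$$\Pr[\,z_1\le\theta\ \text{ and }\ a\le\Delta_t-\xi\,]\le\beta.$$

If the $P_i$ are fixed, $\Delta_t$ may be replaced by $\Delta$. If they depend on the history, then $\Pr[z_1\le\theta\text{ and }a\le\Delta-1-\xi]\le m\beta$.

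(b) For every fixed $P_1,\dots,P_m$, there is a keyless attack on the separated trajectory after which the scores have exactly the null law. It has $\mathbb Ea=\Delta$, and $a\le\Delta+\xi$ with probability at least $1-\beta$.

> **Takeaway.** With fewer than about $\Delta$ corruptions, the existing detector still fires, however the targets are chosen. With $\Delta$ corruptions the reseller can leave no signal in the scores, so a different score function cannot raise the threshold.

### 5.2 The Entropy–Erasure Trade-off

For $N\ge2$ and $0<h\le\ln N$, let $\delta=\delta_N(h)$ be the unique solution in $(0,1-1/N]$ of

$$\delta\ln\frac{N-1}{\delta}+(1-\delta)\ln\frac1{1-\delta}=h. \tag{4}$$

The left side is the entropy of $P^*=(1-\delta,\frac\delta{N-1},\dots,\frac\delta{N-1})$, the extremal distribution in Fano's inequality. Also put

$$U:=\sum_i\bigl(1-\max_bP_i(b)\bigr).$$

**Corollary 5.2 (The adaptive rate).** Consider any keyless attack.

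(a) If $|B_i|\le N$ for all $i$, then

$$\Pr\Bigl[\ \sum_i\mathcal H(P_i)\ge hm,\quad z_1\le\theta,\quad a\le\delta m-\xi\ \Bigr]\le\beta.$$

The rate $\delta$ is optimal for every $N$ and $h$.

(b) With no condition on the distributions, $\Pr[z_1\le\theta\text{ and }a\le\frac23U-\xi]\le\beta$. The constant $\frac23$ is optimal.

> **Takeaway.** The rate left open in [1] is $\delta_N(h)$. It tends to zero as $N$ grows with $h$ fixed, so an adaptive bound must involve more than the entropy.

The quantity $U$ is a benchmark for every distortion-free sampler. For fixed $P_i$, replacing each action by the most likely one changes $U$ actions in expectation, and leaves an action sequence that is independent of the key. Part (b) says that, counted in corrupted groups, TRACE attains two thirds of this benchmark on every instance. It attains all of it when the $m$ largest probabilities come from different decisions, for example when the $P_i$ are equal.

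### 5.3 The Cost of Joint Erasure

When effective groups are adjacent, the channels interact. Rewriting an action also changes the next context, and so does adding or removing a redundant record. We therefore count edits directly. Let $s$ be the number of groups in which an action identity is rewritten. Let $d$ be the number in which an observation record is inserted or deleted.

**Theorem 5.3 (The joint-erasure region).** Let the log consist of $m$ consecutive effective groups with $|B_i|\le N$ and $\mathcal H(P_i)\ge h$, and let $\delta=\delta_N(h)$.

(a) For every keyless collision-free attack, $z_2\le\theta$ implies $d\ge(m-\theta\sqrt m)/2$, and

$$\Pr[\,z_1\le\theta\ \text{ and }\ (1+\delta)s\le\delta(m-d)-\xi\,]\le\beta.$$

(b) There is such an agent for which, given any integer $d\in[m/2,m]$, some keyless collision-free attack has the following properties. It inserts or deletes exactly $d$ records, achieves $z_2\le0$, and gives the selection scores exactly the null law. It rewrites $s$ identities, where $(1+\delta)s\le\delta(m-d)+\xi$ with probability at least $1-\beta$.

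> **Takeaway.** Up to $O(\sqrt m)$, both channels of the worst-case agent can be erased if and only if
> $$d\ge\frac m2\qquad\text{and}\qquad s\ge\frac{\delta}{1+\delta}(m-d).$$
> The smallest total is $s+d=\frac{1+2\delta}{2+2\delta}\,m$.

For fair binary decisions, the cheapest erasure uses $m/2$ skeleton edits and $m/6$ substitutions. The endpoint $d=m$ shows a consequence of letting redundant records enter the context: skeleton edits alone can silence both one-sided tests.

### 5.4 The Oblivious Rate

Let $\overline W(P)$ be the mean score of the winner of a race with distribution $P$, minus one. Let $\Lambda(h)$ be the infimum of $\overline W(P)$ over finitely supported $P$ with $\mathcal H(P)\ge h$.

**Theorem 5.4 (Cost of oblivious erasure).** Let $h>0$.

(a) The infimum $\Lambda(h)$ is attained at the unique distribution of entropy $h$ of the form $(p,\dots,p,1-\lfloor1/p\rfloor p)$. Moreover $\Lambda(h)\ge h/(2\ln2)$, with equality at $h=\ln2$.

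(b) If $\mathcal H(P_i)\ge h$ for all $i$, every oblivious collision-free attack with budget $\bar a$ satisfies

$$\mathbb Ez_1\ \ge\ \frac{(m-\bar a)\Lambda(h)-\bar a/2}{\sqrt m}. \tag{5}$$

For every $h$, $m$ and integer $\bar a$, the right side is the infimum over such agents and attacks. In particular, $\mathbb Ez_1\le\theta$ forces

$$\bar a\ \ge\ \frac{2\Lambda(h)}{1+2\Lambda(h)}\,m-2\theta\sqrt m\ \ge\ \frac{h}{\ln2+h}\,m-2\theta\sqrt m.$$

(c) If collisions are allowed, (5) holds with $(\pi^2/6-1)\bar a$ in place of $\bar a/2$. The resulting rate is at least $h/(0.9+h)$.

> **Takeaway.** For collision-free attacks, the constant $2$ in (1) can be replaced by $\ln2$, and by nothing smaller.

### 5.5 Robustness to a Leaked Key

A stronger reading of "score-adaptive" lets the reseller see the scores. We give it the whole key. Define

$$Q_i(y)=1-\sum_{b:P_i(b)>0}P_i(b)(1-e^{-y})^{1/P_i(b)},\qquad \Gamma_\lambda=\frac1\lambda\sum_{i=1}^m\Bigl(\int_0^\lambda Q_i(y)\,dy-1\Bigr).$$

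We also consider the sign statistic $z_3=n^{-1/2}\sum_{x\in S}\operatorname{sgn}(r_x-\frac12)$, whose null distribution is a standardized binomial.

**Theorem 5.5 (Cost of erasure with the key).**

(a) For every key-holding attack and fixed $\lambda\ge1$, $\Pr[z_1\le\theta\text{ and }a\le\Gamma_\lambda-\xi]\le\beta$. Conversely, take a separated trajectory whose $P_i$ are not all point masses, and any $\varepsilon>0$. Some key-holding attack has $\mathbb Ea=\max_{\lambda\ge1}\Gamma_\lambda$ and $\mathbb Ez_1\le\varepsilon$.

(b) If $|B_i|\le N$ and $\sum_i\mathcal H(P_i)\ge hm$, then $\Gamma_\lambda\ge\delta m/4$ at $\lambda=\ln(4N/\delta)$.

(c) For every key-holding attack, $\Pr[z_3\le\theta\text{ and }a\le U/2-\xi]\le\beta$. On a separated trajectory of fair binary decisions, some key-holding attack with $\mathbb Ea=U/2$ makes the replayed values i.i.d. uniform.

> **Takeaway.** Leaking the key lowers the worst-case rate by a factor of at most four. The sign test keeps half of the benchmark $U$ on every instance, and no test that reads only the replayed values guarantees a larger fraction.

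## 6 Conclusion

The joint-erasure guarantee of TRACE extends to adaptive resellers, at a rate that we have determined exactly. The original score is optimal against keyless attacks, and the two channels trade off linearly.

The results have three limitations. They assume fresh races, whereas a context of one group can recur in practice. The exact joint and oblivious rates concern collision-free attacks. Finally, the matching attacks count edits only, and are not designed to preserve plausibility or to pass an audit against the provider's execution record. The worst-case key-holding rate of $z_1$ is determined here only within a factor of four.

**Impact statement.** These bounds tell a provider how much editing an attribution can withstand. The attacks show where a separate execution record is needed.

# Appendix

## A Notation

| Symbol | Meaning |
|---|---|
| $p_x$ | $P_i(b)$ if $x=(c_i,b)\in R_i$, and $0$ if $x$ lies in no race |
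| $w_x$ | $1$ if $x\in S_0$ (a winner), and $0$ otherwise |
| $G(p)$ | $\sum_{k\ge1}\frac1{(k+1)(1+kp)}$, for $0<p\le1$ |
| $W(p)$, $M(p)$ | $(1-p)G(p)$ and $pG(p)$, with $M(0)=0$ |
| $\mu_x$, $\mu$ | $\mathbb E[\varphi_x-1\mid\mathcal F_m]$ and $\sum_{x\in S}\mu_x$ |
| $p_1\ge p_2\ge\cdots$ | the sorted entries of a single distribution |
| $\psi$, $\gamma$ | the digamma function and Euler's constant |

Term by term, $G$ and $W$ are decreasing, while $M$ is increasing and concave. Also $G(\frac12)=1$ and $G(1)=\pi^2/6-1>0.64$.

## B Map of the Results

Lemma C.1 describes the key given the log. Lemmas C.2 and C.3 bound the conditional mean and the lower tail of the attacked score, and together they give Theorem 5.1. Corollary 5.2 follows by choosing the cutoff $t$. Theorem 5.3 uses Lemmas C.1 and C.3. The entropy bound of Lemma C.4 enters Theorems 5.4 and 5.5.

We use the Azuma–Hoeffding inequality in the following form. Suppose each of $m$ martingale increments lies in a predictable interval of length $c$. Then their sum is at least $c\sqrt{mL/2}$ with probability at most $e^{-L}=\beta/2$, and likewise for the lower tail.

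## C Supporting Theory and Missing Proofs

### C.1 The Law of the Key Given the Log

**Lemma C.1 (Posterior law).** Let $T_i=E_{(c_i,b_i)}/P_i(b_i)$. Given $\mathcal F_{i-1}$ and $T_1,\dots,T_{i-1}$, the pair $(b_i,T_i)$ has law $P_i\otimes\mathrm{Exp}(1)$. Given $\mathcal F_m$,

$$E_x=\begin{cases}p_xT_i&\text{if $x$ won race $i$},\\ p_xT_i+E'_x&\text{if $x$ lost race $i$},\\ E'_x&\text{if $x$ lies in no race},\end{cases}$$

where all the $T_i$ and $E'_x$ are i.i.d. $\mathrm{Exp}(1)$. Consequently $\mu_x=W(p_x)$ for a winner, and $\mu_x=-M(p_x)$ for every other point.

*Proof.* Consider one race with distribution $P$. The joint density of the winner $b$, the time $T=y$ and the residuals $e_{b'}=E_{b'}-P(b')y\ge0$ is

$$P(b)e^{-P(b)y}\prod_{b'\ne b}e^{-P(b')y-e_{b'}}=P(b)\,e^{-y}\prod_{b'\ne b}e^{-e_{b'}}.$$

Now argue by induction. Given $\mathcal F_{i-1}$, the earlier times, the earlier residuals and the unused values $E_x$ are i.i.d. $\mathrm{Exp}(1)$. The race $R_i$ is then determined and consists of unused points. The factorization gives the law of $(b_i,T_i)$, and shows that conditioning further on $b_i$ preserves the inductive statement.

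A winner of probability $p$ has score $-\ln(1-e^{-pT})$, with distribution function $(1-e^{-y})^{1/p}$. A beta integral gives, as in [1],

$$\mathbb Ee^{v\varphi}=\frac{\Gamma(1-v)\,\Gamma(1+1/p)}{\Gamma(1+1/p-v)}\qquad(v<1), \tag{6}$$

where $\Gamma(\cdot)$ is the gamma function. Therefore

$$\mathbb E\varphi-1=\psi(1+1/p)+\gamma-1=\sum_{k\ge1}\Bigl(\frac1{k+1}-\frac p{1+kp}\Bigr)=W(p). \tag{7}$$

The law of a loser's score depends only on its probability $p<1$. Before the race the score has mean $1$. So the loser's centered mean is $-pW(p)/(1-p)=-M(p)$ when $p>0$. When $p=0$ the score is $\mathrm{Exp}(1)$. ∎

### C.2 The Exchange Lemma

**Lemma C.2 (Exchange inequality).** Fix $t\in(0,1]$. There is a sum $Y$ of $m$ martingale increments, each in a predictable interval of length $2$, such that every finite set $S$ satisfies

$$\mu\ \ge\ G(t)\,(\Delta_t-a+Y).$$

*Proof.* Put $\epsilon_x=\mu_x-G(t)(w_x-t)$. By Lemma C.1,

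$$\epsilon_x=\begin{cases}W(p_x)-W(t)&\text{if }w_x=1,\\ M(t)-M(p_x)&\text{if }w_x=0.\end{cases}$$

In both cases $\epsilon_x\ge0$ if $p_x\le t$, and $\epsilon_x\le0$ if $p_x>t$. Hence, whatever $S$ is,

$$\sum_{x\in S}\epsilon_x\ \ge\ \sum_{x:\,p_x>t}\epsilon_x=G(t)\sum_{i=1}^mZ_i,\qquad Z_i:=\frac1{G(t)}\sum_{x\in R_i,\ p_x>t}\epsilon_x.$$

The definition of $a$ gives

$$\sum_{x\in S}(w_x-t)=(1-t)|S\cap S_0|-t|S\setminus S_0|\ \ge\ (1-t)m-a.$$

Together these yield $\mu\ge G(t)\bigl((1-t)m-a+\sum_iZ_i\bigr)$.

For $x\in R_i$ we have $\mathbb E[\mu_x\mid\mathcal F_{i-1}]=0$ and $\mathbb E[w_x\mid\mathcal F_{i-1}]=p_x$. Thus

$$\mathbb E[Z_i\mid\mathcal F_{i-1}]=-\sum_b(P_i(b)-t)_+,$$

and the inequality holds with $Y=\sum_i(Z_i-\mathbb E[Z_i\mid\mathcal F_{i-1}])$.

It remains to check that $Z_i\in[-2,0]$. All its terms are nonpositive. The winner contributes at least $-W(t)/G(t)\ge-1$. A loser with $p_x>t$ contributes at least $-p_xG(p_x)/G(t)\ge-p_x$, and these probabilities sum to at most $1$. ∎

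### C.3 Concentration after the Attack

The reseller may report many losers of one race, and their scores are dependent. The next bound allows for this.

**Lemma C.3 (Lower tail).** For every keyless attack, on the event $n\ge1$,

$$\Pr\bigl[X_1-n\le\mu-\sqrt{12nL}\ \big|\ \mathcal F_m\bigr]\le\beta/2.$$

*Proof.* Condition on $\mathcal F_m$, which fixes $S$, and let $\eta\ge0$.

*Winners.* For $v\le0$, the logarithm of (6) has second derivative at most $\psi'(1)=\pi^2/6<2$. So each winner satisfies $\mathbb Ee^{-\eta(\varphi-\mathbb E\varphi)}\le e^{\eta^2}$. Let $A$ be the centered sum of the winners' scores in $S$. By independence, $\mathbb Ee^{-\eta A}\le e^{\eta^2|S\cap S_0|}$.

*Other points, given the race times.* Their scores are independent and nonnegative. Each is at most $-\ln(1-e^{-E'_x})$, an $\mathrm{Exp}(1)$ variable, so its second moment is at most $2$. Let $B$ be their sum, centered given the $T_i$. Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$,

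$$\mathbb E[e^{-\eta B}\mid T_1,\dots,T_m]\le e^{\eta^2n}.$$

*Effect of the race times on losers.* For a loser $x$ of race $i$, put $u=1-e^{-p_xT_i}$. Given $T_i$, the value $r_x$ is uniform on $(0,1-u)$. Integration gives

$$0\le1-\mathbb E[\varphi_x\mid T_i]=\frac{u\ln(1/u)}{1-u}\le\sqrt u\le\sqrt{p_xT_i},$$

where we used that the logarithmic mean of $1$ and $u$ is at least $\sqrt u$. Let $D_i$ be the sum of these deficits over the $j_i$ losers of race $i$ in $S$. By Cauchy–Schwarz, $0\le D_i\le\sqrt{j_iT_i}$.

For an independent copy $D_i'$ we have $\mathbb E(D_i-D'_i)^{2k}\le2j_i^k\,k!$. Jensen's inequality and symmetry then give

$$\mathbb Ee^{\eta(D_i-\mathbb ED_i)}\le\mathbb Ee^{\eta(D_i-D_i')}\le1+\sum_{k\ge1}\frac{2\,k!\,(\eta^2j_i)^k}{(2k)!}\le e^{\eta^2j_i}.$$

*Combination.* Let $D=\sum_i(D_i-\mathbb ED_i)$, a sum of independent terms. Then $X_1-n-\mu=A+B-D$, and $A$ and $D$ are functions of the race times. Since $|S\cap S_0|+\sum_ij_i\le n$,

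$$\mathbb Ee^{-\eta(A+B-D)}\le e^{\eta^2n}\bigl(\mathbb Ee^{-2\eta A}\ \mathbb Ee^{2\eta D}\bigr)^{1/2}\le e^{3\eta^2n}.$$

Markov's inequality with $\eta=\sqrt{L/(3n)}$ completes the proof. ∎

### C.4 Proof of Theorem 5.1

**(a)** Suppose $a\le\Delta_t-\xi$. Then $a<m$, so $1\le n\le2m$. Outside an event of probability $\beta$, we have both $Y>-\sqrt{2mL}$ and $X_1-n>\mu-\sqrt{12nL}$. Lemma C.2 then gives

$$X_1-n>0.64\bigl(\xi-\sqrt{2mL}\bigr)-\sqrt{24mL}>\theta\sqrt{2m}\ge\theta\sqrt n. \tag{8}$$

So $z_1>\theta$. For fixed $P_i$, take the maximizing $t$. In general, rounding $t$ up to a multiple of $1/m$ lowers $\Delta_t$ by at most $1$. A union bound over these $m$ cutoffs gives the last claim.

**(b)** Let $S^*$ consist of the $m$ race points of largest probability, with ties broken by a fixed rule. In a separated trajectory, $S^*$ is independent of the selection key.

Since $|S_0\setminus S^*|=|S^*\setminus S_0|$, we can match these two sets. For each group whose winner lies outside $S^*$, write the identity of its matched point. Also replace the preceding forced step by a copy of the one that produces the matched context. Now $S=S^*$, so the scores have the null law.

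The cost $a=|S_0\setminus S^*|$ is a sum of $m$ independent indicators, with mean $m-\sum_{x\in S^*}p_x=\Delta$. Azuma–Hoeffding gives the tail bound. ∎

### C.5 Proof of Corollary 5.2

Write $\Delta_t=\sum_i\phi_t(P_i)$, where $\phi_t(P)=1-t-\sum_b(P(b)-t)_+$.

**(a)** If $h=\ln N$, the entropy condition makes every $P_i$ uniform, and $t=1/N$ gives $\Delta_t=\delta m$.

Otherwise put $u=1-\delta$, $v=\delta/(N-1)$, $\kappa=\ln(u/v)>0$ and $t=(u-v)/\kappa\in(v,u)$. The concave function $-p\ln p$ lies below its tangents at $v$ and at $u$, and these tangents cross at $t$. Hence

$$-p\ln p\ \le\ v-p-p\ln v-\kappa(p-t)_+,$$

with equality at $p=u$ and $p=v$. Sum over the $N$ entries of $P$, padding with zeros, and subtract the corresponding equality for $P^*$. This gives

$$\mathcal H(P)+\kappa\sum_b(P(b)-t)_+\le h+\kappa(u-t),$$

that is, $\phi_t(P)\ge\delta+(\mathcal H(P)-h)/\kappa$. So the entropy condition implies $\Delta_t\ge\delta m$, and Theorem 5.1(a) applies.

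For $P_i=P^*$ we have $\Delta=\delta m$, so Theorem 5.1(b) proves optimality.

**(b)** Take $t=1/3$. There are three cases.

- If no entry of $P$ exceeds $1/3$, then $\phi_t(P)=2/3$.
- If one does, then $\phi_t(P)=1-p_1$.
- If two do, then $\phi_t(P)=1-p_1-(p_2-\frac13)$. Here $p_2\le\frac12$ gives $p_2-\frac13\le p_2/3\le(1-p_1)/3$.

In each case $\phi_t(P)\ge\frac23(1-p_1)$. So $\Delta_{1/3}\ge\frac23U$, and Theorem 5.1(a) applies.

For optimality, let half the decisions be uniform on two candidates and half uniform on $K\ge2$ candidates. Then $\Delta=m/2$, while $U\to3m/4$ as $K\to\infty$. ∎

### C.6 Proof of Theorem 5.3

**(a)** Positions are preserved and at most $d$ counts change. So $X_2\ge m-d$, which gives the first claim.

By Fano's inequality, $\mathcal H(P_i)\ge h$ implies that every entry of $P_i$ is at most $t:=1-\delta$. A group keeps its evaluation point unless its own identity is rewritten or its predecessor is edited. Hence $|S\cap S_0|\ge m-2s-d$.

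The attack is collision-free, so a group can report a loser only if its own identity is rewritten. Thus $S$ contains at most $s$ losers. Points outside the races have $\mu_x=0$. Therefore

$$\mu\ge W(t)(m-2s-d)-M(t)s=G(t)\bigl(\delta(m-d)-(1+\delta)s\bigr).$$

If $(1+\delta)s\le\delta(m-d)-\xi$, then $\mu\ge0.64\,\xi$. Lemma C.3 now gives $z_1>\theta$ as in (8), except with probability at most $\beta$.

**(b)** Take fixed, pairwise disjoint candidate sets of size $N$, each carrying the distribution $P^*$ with a designated most likely action. The attack has two steps.

1. In groups $1,\dots,d$, delete the redundant record if there is one, and insert one otherwise.
2. Scan from left to right. Call a group *live* if it is the first group or its predecessor has not been edited in either step. In each live group, replace the selected action by the most likely action if they differ.

Exactly $d$ targets are missed, so $z_2\le0$. Every edit changes the next context. Since the candidate sets are disjoint, a group that is not live reports a point in no race, and the attack is collision-free.

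To find the law of the scores, condition on $\omega$ and on all $r_x$ whose identity lies in $B_1\cup\dots\cup B_{i-1}$. This fixes the earlier scores, the original context $c_i$ and the edited context $c_i'$.

- If group $i$ is live, its reported point is now fixed, and the value there is uniform.
- Otherwise it reports $(c_i',b_i)$ with $c'_i\ne c_i$. The selection $b_i$ depends only on values with context $c_i$, so the reported value is again uniform.

The scores therefore have the null law.

Let $\ell$ be the number of live groups. Only group $1$ can be edited in both steps, and only group $m$ has no successor. So $\ell\le m-d-s+2$. Moreover,

$$s-\delta\ell=\sum_i\mathbf 1[i\text{ is live}]\,\bigl(\mathbf 1[b_i\text{ is not the most likely action}]-\delta\bigr)$$

is a martingale sum with increments in intervals of length $1$. With probability at least $1-\beta$ it is at most $\sqrt{mL/2}$. In that case

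$$(1+\delta)s\le\delta(m-d)+2+\sqrt{mL/2}\le\delta(m-d)+\xi.\qquad∎$$

### C.7 The Sharp Entropy Bound

By Lemma C.1, $\overline W(P)=\sum_bP(b)W(P(b))$, summed over the support of $P$.

**Lemma C.4 (Half the entropy in bits).** Every finitely supported $P$ satisfies $\overline W(P)\ge\mathcal H(P)/(2\ln2)$, with equality for $P=(\frac12,\frac12)$.

*Proof.* Put $J(p)=W(p)-\ln(1/p)/(2\ln2)$, so that $J(\frac12)=0$. We must show $\sum_bp_bJ(p_b)\ge0$.

Let $p\le\frac12$. Differentiate (7) and apply the trapezoid rule to the convex summand, as in the trigamma estimate of [1]:

$$-pW'(p)=\sum_{k\ge1}\frac p{(1+kp)^2}\ge\frac1{1+p}+\frac p{2(1+p)^2}\ge\frac79>\frac1{2\ln2}.$$

So $J$ is decreasing and nonnegative on $(0,\frac12]$. This settles the case $p_1\le\frac12$, and the case $p_1=1$ is trivial. If $\frac12<p_1<1$, then

$$\sum_bp_bJ(p_b)\ge p_1J(p_1)+(1-p_1)J(1-p_1).$$

It therefore suffices to treat $P=(p,q)$ with $p,q>0$ and $p+q=1$.

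For $y\ge0$,

$$\frac1{1+yp}+\frac1{1+yq}=\frac{V(y)}{y+2},\qquad V(y):=\frac4{1-(p-q)^2y^2/(y+2)^2}.$$

The function $V$ is bounded and nondecreasing. Use the series for $G$ and the identity $\frac{\ln(1/p)}{1-p}=\int_0^\infty\frac{dy}{(1+y)(1+yp)}$ to get

$$\overline W(P)=pq\sum_{k\ge1}\frac{V(k)}{(k+1)(k+2)}=\frac{pq}2\,\mathbb EV(K),$$

$$\mathcal H(P)=pq\int_0^\infty\frac{V(y)\,dy}{(y+1)(y+2)}=pq\ln2\ \mathbb EV(K').$$

Here $K$ and $K'$ have the normalized discrete and continuous weights shown. For $y\ge0$,

$$\Pr[K'>y]=-\log_2\Bigl(1-\frac1{y+2}\Bigr)\le\frac2{y+2}\le\frac2{\lfloor y\rfloor+2}=\Pr[K>y].$$

The first inequality holds because $-\log_2(1-u)\le2u$ on $[0,\frac12]$, by convexity. So $K$ stochastically dominates $K'$, and $\mathbb EV(K)\ge\mathbb EV(K')$. ∎

### C.8 Proof of Theorem 5.4

**(a)** Lemma C.4 gives the inequality and its equality case. To locate the minimizer we use a standard argument for comparing entropies; compare [16].

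Let $g(p)=pW(p)$, extended continuously by $g(0)=0$. By (7) and the integral formula for $\psi''$,

$$p\,g''(p)=p^{-2}\psi''(1+1/p)=-\int_0^\infty ve^{-v}\,\frac{pv}{e^{pv}-1}\,dv.$$

This is negative and strictly increasing in $p$.

Fix any number of candidates at least $e^h$. By compactness, $\overline W$ has a minimizer $P$ subject to $\mathcal H\ge h$. We must have $\mathcal H(P)=h$. Otherwise, moving a little mass from one positive entry to another that is at least as large would lower $\overline W$, by strict concavity of $g$.

If $P$ is uniform on its support, it has the stated form. If not, the mass and entropy constraints have independent gradients on that support. So there are multipliers $\alpha,\nu$ such that the logarithm of each positive entry is a zero of

$$\chi(y)=g'(e^y)-\alpha-\nu y.$$

The function $\chi$ is strictly convex. Hence the entries take exactly two positive values $q<p$, and $\chi'(\ln q)<0$.

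Suppose $q$ occurred twice. Shifting mass between those two entries is tangent to both constraints. The second derivative of the Lagrangian in that direction is $2\chi'(\ln q)/q<0$, which contradicts minimality. Thus $P=(p,\dots,p,q)$.

Along this family the entropy is continuous and strictly decreasing in $p$. So $P$ is determined by $h$, whatever the number of candidates.

**(b)** Condition on $\omega$, which fixes the targeted set. An untargeted group contributes at least $\Lambda(h)$ to $\mathbb E[X_1-m]$.

A targeted group $i$ reports a point with $\mu_x\ge-M(p')$, where $p'$ is the largest probability among its own losers. Given $\mathcal F_{i-1}$, concavity and monotonicity of $M$ give

$$\mathbb EM(p')=(1-p_1)M(p_1)+p_1M(p_2)\le M\bigl(2p_1(1-p_1)\bigr)\le M(\tfrac12)=\tfrac12.$$

Summing proves (5). Rearranging, and using (a), gives the bound on $\bar a$.

For sharpness, use a separated trajectory in which $m-\bar a$ groups carry the minimizer from (a). Give each of the other $\bar a$ groups two candidates of probability $q<\frac12$. Spread the remaining mass over enough candidates to make the entropy at least $h$. At least one of the two distinguished candidates loses, and the attack reports it. Then

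$$\mathbb E[X_1-m]=(m-\bar a)\Lambda(h)-\bar aM(q),$$

and $M(q)\to\frac12$ as $q\uparrow\frac12$.

**(c)** Every point has $\mu_x\ge-M(1)=-(\pi^2/6-1)$. Use this bound for the targeted groups. The stated rate follows from $2\ln2\,(\pi^2/6-1)<0.9$. ∎

### C.9 Proof of Theorem 5.5

Write $\varphi_i$ for the original score of group $i$. By Lemma C.1, its survival function given $\mathcal F_{i-1}$ and the earlier race times is $Q_i$. The martingales below refer to this larger filtration.

**(a)** The clipped score $\min(\varphi_x,\lambda)-1$ lies in $[-1,\lambda-1]$. So removing a point lowers the clipped sum by at most $\lambda-1$, and adding a point lowers it by at most $1$. Hence

$$X_1-n\ge\sum_i\bigl(\min(\varphi_i,\lambda)-1\bigr)-\lambda a.$$

The conditional means of the summands add up to $\lambda\Gamma_\lambda$. With probability at least $1-\beta$, the right side is therefore at least $\lambda(\Gamma_\lambda-a-\sqrt{mL/2})$. If $a\le\Gamma_\lambda-\xi$, then $1\le n\le2m$, and this quantity exceeds $\theta\sqrt n$.

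The converse is the usual duality between clipping and trimming [17]. The function $\lambda\mapsto\Gamma_\lambda$ is negative at $1$, positive for large $\lambda$ by Lemma C.4, and tends to $0$. It thus has a maximizer $\lambda>1$, where differentiation gives $\sum_iQ_i(\lambda)=\Gamma_\lambda$.

Corrupt exactly the groups with $\varphi_i>\lambda$. For each one, try unused names for the preceding forced step until the new score is at most $\varepsilon/m$. This search ends almost surely. The expected cost is $\sum_iQ_i(\lambda)=\Gamma_\lambda$. The retained scores have total mean

$$\sum_i\bigl(\mathbb E\min(\varphi_i,\lambda)-\lambda Q_i(\lambda)\bigr)=m+\lambda\Gamma_\lambda-\lambda\Gamma_\lambda=m.$$

So $\mathbb Ez_1\le\varepsilon$.

**(b)** Bernoulli's inequality gives $Q_i(y)\le Ne^{-y}$. With Lemma C.4 and $\lambda=\ln(4N/\delta)$,

$$\lambda\Gamma_\lambda\ge\sum_i\overline W(P_i)-mNe^{-\lambda}\ge m\Bigl(\frac h{2\ln2}-\frac\delta4\Bigr).$$

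It therefore suffices to show that $\lambda+1\le2\rho/\ln2$, where $\rho=h/\delta$. By (4),

$$h-\delta\ln(N/\delta)=-(1-\delta)\ln(1-\delta)+\delta\ln(1-1/N).$$

The right side is concave in $\delta$ and vanishes at $0$. At $\delta=1-1/N$ it equals $\frac1N\bigl(\ln N-(N-1)\ln\frac N{N-1}\bigr)$, which is zero for $N=2$ and positive for $N\ge3$. Hence $\rho\ge\ln(N/\delta)\ge\ln4$, and

$$\lambda+1\le\rho+\ln4+1\le\Bigl(2+\frac1{\ln4}\Bigr)\rho\le\frac{2\rho}{\ln2}.$$

**(c)** The sign of a winner has conditional mean $1-2\sum_bp_b2^{-1/p_b}$. We claim that $\sum_bp_b2^{-1/p_b}\le p_1/2$.

- If $p_1\le\frac12$, the sum is at most $2^{-1/p_1}\le p_1/2$, because $2^y\ge2y$ for $y\ge2$.
- If $p_1\ge\frac12$, the sum is at most $p_12^{-1/p_1}+(1-p_1)2^{-1/(1-p_1)}$. This is convex in $p_1$, and it equals $p_1/2$ at both $p_1=\frac12$ and $p_1=1$.

So the conditional means of the signs add up to at least $U$. The attack changes the sum of signs by at most $2a$. With probability at least $1-\beta$, the attacked sum is therefore at least $U-2a-\sqrt{2mL}$. When $a\le U/2-\xi$, this exceeds $\theta\sqrt{2m}\ge\theta\sqrt n$.

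Finally, in a fair binary race let $u>v$ be the winning and losing values, which have joint density $2$. Report the loser exactly when $u-v>\frac12$. This happens with probability $\frac14$, so $\mathbb Ea=m/4=U/2$. The reported value has density

$$2\min\bigl(y,\tfrac12\bigr)+2\bigl(\tfrac12-y\bigr)_+=1\qquad(0<y<1),$$

independently across races. ∎
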